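# Sharp Allocation Laws for the MetaMax Multi-Start Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-start strategy may spend most of its budget on instances of a local search algorithm that do not win. We ask how much the MetaMax strategy of György and Kocsis spends on each of them. We answer this for the unmodified strategy when the limiting values of the instances have a power-law tail of exponent $\beta$ at the optimum. For exponentially convergent local search, under a condition on the first steps, an instance whose limit lies at quantile $q$ from the top receives $(1+o(1))\ln(1/q)/(2\kappa q)$ steps, where $\kappa=(1+1/\beta)^\beta$. This law covers asymptotically the whole budget, and $r$ rounds almost surely cost $(1+o(1))\,r\ln^2 r/(16\kappa)$ steps. If the instances instead converge at a common rate $n^{-a}$ with $a\beta<1$, the cost is $r^{\xi+o(1)}$ with $\xi=(2+4\beta)/(1+4\beta+a\beta)$. The previously known bound was $O(r^2)$, while experiments had suggested a cost of order $r\ln r$.

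## 1. Introduction

The outcome of a local search depends on its starting point, so it is common to run many instances and keep the best result. The MetaMax strategy (György & Kocsis, 2011) shares the work among the instances by a geometric rule. Each instance is drawn as a point whose coordinates record its number of steps and its best value. In every round one new instance is started, and the corners of a convex hull of these points take a step.

The rule has no cut-off times and never discards an instance. It is therefore not clear which allocation it produces. In this paper we ask *how long MetaMax keeps a losing instance running, as a function of the quality of that instance*.

The answer also determines the total number $t_r$ of steps in $r$ rounds. György and Kocsis proved $t_r=O(r^2)$, measured growth of order $r\ln r$, and left the discrepancy open. For a continuous distribution of limiting values and exponentially convergent search, we show that the true order is $r\ln^2r$, and we find the leading constant.

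Two effects produce this constant. An old instance can move only during a lull in the arrival of good new instances. A lull that lets quantile $q$ reach $n$ steps has probability roughly $\exp(-\kappa qn)$, so about $\exp(\kappa qn)$ instances accumulate between such lulls. The hull, however, can carry only about $\sqrt n$ instances forward together. Equating these quantities gives $\kappa qn=\frac12\ln n$, which we prove to be the exact threshold.

Section 2 reviews earlier work, and Section 3 defines the model. Exponential convergence is treated in Section 4.1 and polynomial convergence in Section 4.2. Section 4.3 discusses the scope of the results, and Section 5 concludes.

## 2. Related Work

The hull rule originates in the DIRECT algorithm (Jones, Perttunen, & Stuckman, 1993). The closest analysis is that of György and Kocsis (2011). Under a gap between the best and second-best local optima, they bound the number of steps of a suboptimal instance by comparing it with the leader and the newest instance. In our setting there is no gap, and the competition among the losing instances decides the allocation. We know of no earlier sharp analysis of this allocation or of its total cost.

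Other strategies prescribe their allocation explicitly. Examples are the universal restart schedule (Luby, Sinclair, & Zuckerman, 1993), bet-and-run (Lissovoi, Sudholt, Wagner, & Zarges, 2017), and Successive Rejects (Audibert, Bubeck, & Munos, 2010), which gives the $j$th best arm a budget proportional to $1/j$. Our model follows the analysis of Hyperband (Li et al., 2018), and its tail condition is standard for infinitely many armed bandits (Carpentier & Valko, 2015). Masuyama, Dan, and Umetani (2022) report empirical support for such tails in multi-start search. They, and Bae (2026), study complete runs rather than the allocation of individual steps.

Several ideas in our proofs have precedents. We use caps of minimal measure as in the theory of random polytopes (Bárány & Larman, 1988), and a first-moment bound on convex chains in the manner of Ambrus and Bárány (2009). Comparison with moving convex curves is familiar from convex hull peeling (Calder & Smart, 2020). Sharp thresholds also emerge in other rank-driven particle systems (Swart, 2014).

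## 3. Preliminaries

We maximize a non-negative function with maximum $f^*$. After $n$ steps, instance $i$ has found the best value $f^*-e_i(n)$. The *error* $e_i(n)$ is non-increasing, with $e_i(0)=f^*$ and limit $E_i$. The following is assumed throughout.

**Assumption 1** *The sequences $(e_i(n))_{n\ge1}$ are independent and identically distributed, and each $e_i(n)$, $n\geq1$, has a continuous distribution. The distribution function $F$ of $E_i$ has a density that satisfies $F'(x)\le Cx^{\beta-1}$, and $F'(x)\sim\beta x^{\beta-1}$ as $x\to0$, for some $\beta>0$.*

A constant factor in the tail can be removed by rescaling the target function, which does not affect MetaMax. Note that $F$ is Hölder continuous and $F(2x)\le CF(x)$. The *quantile* $q_i=F(E_i)$ is uniform on $[0,1]$. We put $\kappa=(1+1/\beta)^\beta$.

The *level* of an instance is the number of steps it has taken. Let $n_{i,r}$ be the level of instance $i$ after round $r$, and let $t_r=\sum_i n_{i,r}$. Within a given round, $n_i$ and $e_i$ denote the level and error at the start of that round.

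We use the exploration function chosen by György and Kocsis (2011, Eq. 27): in round $r$ it is $\exp(-n/s)$ with $s=\sqrt{t_{r-1}}$. Write
$$\phi(n)=s\bigl(1-\exp(-n/s)\bigr).$$
This function is concave, at most $n$, and increasing in both $n$ and $s$. In round 1, instance 1 takes a step. In round $r\ge2$, MetaMax acts as follows.

- (a) Instance $r$ is created at level 0.
- (b) Every instance that is the unique minimizer of $e_i+c\phi(n_i)$ for some $c>0$ is *selected* and takes one step.
- (c) The instance with the smallest error is the *leader*. If the leader has changed, it takes *catch-up* steps until its level exceeds that of the old leader by one.

The new instance is always selected, so $t_r\ge r$. After round $r$ the leader has the highest level, and this level lies in $[r,2r)$ (György & Kocsis, 2011, Theorem 15 and its proof). An instance that has never led satisfies $n_i\le r-i$ in round $r$.

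**Lemma 2** *The following hold in every round.*

*(i) For every $c>0$, some minimizer of $e_i+c\phi(n_i)$ is selected.*

*(ii) A selected instance is the unique minimizer of $e_i+cn_i$ for some $c>0$. In particular, every instance with a smaller error has a higher level, and the selected points $(n_i,e_i)$ lie on the graph of a decreasing convex function.*

*(iii) If $I$ is the leader and $j\ne I$ is selected at level $n_j\ge1$, then $0<e_j-e_I\le f^*/(\exp(n_j/s)-1)$.*

**Proof** For (i), the minimizer of lowest level becomes unique when $c$ is increased slightly. For (ii), bound $\phi$ from above by its tangent at the level of the selected instance. For (iii), comparison with the new instance gives $c\le f^*/\phi(n_j)$, and comparison with the leader gives $e_j-e_I\le c(s-\phi(n_j))$. □

The next lemma is proved in Appendix A.

**Lemma 3** *Let $m_1<\dots<m_V$ be integers with $V\geq2$ and $m_V-m_1\le n$. The set of $z\in[0,1]^V$ for which the points $(m_l,z_l)$ lie on the graph of a non-increasing convex function has volume at most*
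$$\frac1{V!}\left(\frac{1+\ln n}{V-1}\right)^{V-1}.$$

The constant $C$ may change from line to line. *Eventually* means almost surely for all large $r$. *Overwhelming probability* means probability $1-r^{-\omega(1)}$. By the Borel–Cantelli lemma, polynomially many such events eventually hold together. Chernoff bounds on a grid of values of $q$ show that eventually
$$\#\{i\le r:q_i\le q\}\ \begin{cases}\le Crq&\text{for all }q\ge(\ln r)/r,\\=(1+o(1))rq&\text{uniformly for }r^{-1/2}\le q\le 1.\end{cases}\tag{1}$$

## 4. The Allocation of MetaMax

The allocation depends on whether the instances converge before they begin to compete on their limiting values. We first consider the case in which they do.

### 4.1 Exponential Convergence

**Assumption 4** *There are $0<\lambda<1$ and $A,\gamma\ge0$ such that*
$$A\lambda^n\le e_i(n)-E_i\le(A+\gamma)\lambda^n\qquad\text{for all }n\ge1.$$
*With $\gamma'=\gamma/(1-\lambda)$, we have $A+\gamma'<f^*$ and $\sum_{n\ge1}F(\gamma'\lambda^n)<1$.*

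The last sentence prevents a backlog at the lowest levels. It can always be arranged by making the steps longer. Indeed, if $e_i(n)-E_i\le\Gamma\lambda_0^n$ and one step is redefined as $b$ iterations, then for large $b$ the assumption holds with $A=0$, $\lambda=\lambda_0^{b/2}$ and $\gamma=\Gamma\lambda_0^{b/2}$. Within the envelope, the error curves may cross, stall, and depend on $E_i$ arbitrarily.

Assumption 4 is in force throughout this subsection. Lemma 5 shows that good instances approach their limits soon after they are created, and Lemma 6 bounds the allocation up to a constant. Propositions 7 and 8 locate the threshold from above and below. They are combined in Theorem 9.

**Lemma 5** *For every $K\ge1$ there is a constant $C_K$ such that, with $\tau=\lceil C_K\ln r\rceil$, eventually every instance $i\le r$ satisfies*
$$e_i\le E_i(1+C_KE_i^K)$$
*from round $i+\tau$ on.*

We call instance $i$ *settled* from round $i+\tau$ on. Except in Proposition 8, we take $K=1$.

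**Proof** Put $\mu=\lambda^{1/(K+1)}$, $u(n)=\gamma'\lambda^n+\delta\mu^n$ and $G(n)=A\lambda^n+u(n)$. Choose $\delta>0$ so small that $G(0)<f^*$ and $\sum_{n\ge1}F(u(n))<1$.

Call an instance *fresh* at level $n\ge1$ if $e_i(n)\le G(n)$. This implies $E_i\le u(n)$. If it is not fresh at level $n$, then
$$E_i>(\gamma'-\gamma)\lambda^n+\delta\mu^n\ge u(n+1),$$
so it is never fresh again. In that case also $\mu^n<E_i/\delta$, and hence $e_i(n)-E_i\le CE_i^{K+1}$. It remains to bound how long an instance stays fresh.

After a fixed round $k_0$ we have $s\ln(1/\mu)\ge1$, so $G$ is a decreasing convex function of $\phi$. Suppose that $j$ is fresh in such a round, and let $T\le G$ be the tangent at $n_j$, affine in $\phi$. By Lemma 2(i), some selected $i$ satisfies
$$e_i-G(n_i)\le e_i-T(n_i)\le e_j-G(n_j)\le0.$$
Since $G(0)<f^*$, this instance has $n_i\ge1$ and is fresh. Thus a fresh instance moves whenever one exists.

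Instance $i$ makes at most $\sigma_i=\#\{n\ge1:E_i\le u(n)\}$ moves while fresh. These variables are i.i.d., with exponential tails and mean less than 1. Suppose that rounds $k+1,\dots,k+\tau$ all start with a fresh instance, where either $k=k_0$, or $k>k_0$ and round $k$ starts without one. Then
$$\sum_{i=k-k_0+1}^{k+\tau}\sigma_i\ge\tau.$$
For large $C_K$ this has probability $O(r^{-3})$. A union bound over $k\le r$ and an increase of $C_K$ to absorb $k_0$ finish the proof. □

**Lemma 6** *Eventually the following hold.*

*(i) An instance that leads after some round in $[r/2,r]$ has $q_i\le C(\ln r)/r$. There are $O(r\ln r)$ catch-up steps in the first $r$ rounds.*

*(ii) An instance selected in round $r$ at level $n\ge1$ has quantile at most $C(\ln r)/n$.*

*(iii) We have $t_r=O(r\ln^2r)$. In round $r$, only the leader can be selected above level $\sqrt r\ln^3r$.*

**Proof** (i) Eventually some $j\le r/4$ has $q_j\le12(\ln r)/r$. By round $r/2$ its error is at most $2E_j$, so all later leaders have quantile at most $F(2E_j)\le Cq_j$. By (1) there are $O(\ln r)$ such instances, and each takes fewer than $2r$ steps. Now sum over dyadic ranges of rounds.

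(ii) We may assume that $n/\ln r$ exceeds any fixed constant, and we know that $n<2r$. Let $C'$ be large. With probability $1-O(r^{-4})$, some $i\in[r-n/4,r-n/8]$ has
$$C'(\ln r)/n<q_i\le2C'(\ln r)/n.$$
By (i) this instance has never led, so its level is below $n$. It is settled, so $e_i\le2E_i$. By Lemma 2(ii), an instance selected at level $n$ has error below $2E_i$. Its quantile is therefore at most $Cq_i$.

(iii) By (ii) and (1), at most $Cr(\ln r)/n$ instances are selected at level $n$ during the rounds in $(r/2,r]$. Summing over $n<2r$ and over dyadic ranges, and using (i), gives the bound on $t_r$.

Hence $s=O(\sqrt r\ln r)$. If a non-leader $j$ is selected above level $\sqrt r\ln^3r$, then Lemma 2(iii) and Assumption 4 give $|E_j-E_I|\le r^{-\omega(1)}$. But $F$ is Hölder continuous, so eventually any two of $E_1,\dots,E_r$ differ by at least $r^{-C}$. □

The next result shows that above the threshold, more instances accumulate than the hull can carry.

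**Proposition 7** *Let $\varepsilon>0$. Eventually, every instance $j$ selected in round $r$ at a level $n_j\in[r^\varepsilon,\sqrt r]$ satisfies $\kappa q_jn_j\le(\frac12+\varepsilon)\ln n_j$.*

**Proof** Choose $0<\eta<1/4$ with $(1+\eta)^{1+\beta}(\frac12+2\eta)<\frac12+\varepsilon$. For each integer $n\in[r^\varepsilon/2,\sqrt r]$, define $x$, $W$ and $V$ by
$$\kappa nx^\beta=(\tfrac12+2\eta)\ln n,\qquad W=\lceil n^{3/2+\eta}\rceil,\qquad V=\lceil n^{1/2+\eta/2}\rceil.$$
Let $B$ be the set of instances $i\in(r-W,r-W/2]$ with $x\le E_i\le(1+\eta/2)x$. With overwhelming probability, $|B|\ge n^{1/2+\eta}$.

*Step 1: few rounds are available.* Call a round $k\in(r-W,r]$ *open* if it selects an instance with level at least $n$ and error at least $x$. We show that there are $O(n\ln^2r)$ open rounds.

Give the quadrant $(0,\infty)^2$ the measure $d\nu=\beta z^{\beta-1}\,du\,dz$. For $\alpha\in[0,1]$,
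$$\nu\{(u,z):\alpha u+(1-\alpha)z<1\}=\frac1{(1+\beta)\alpha(1-\alpha)^\beta}\ge\kappa .$$
Each of these sets contains a finite union $R$ of closed bounded rectangles with $\nu(R)\ge(1-\eta)\kappa$, and the same $R$ works for nearby $\alpha$. By compactness, there are $\zeta>0$ and a finite family $\mathcal R$ of such unions with the following property: for every $\alpha$, we have $\alpha u+(1-\alpha)z\le1-\zeta$ on some $R\in\mathcal R$.

Suppose that every $R\in\mathcal R$ contains a point $((k-i)/n,E_i/x)$. The corresponding instances are settled in round $k$, and by Lemma 6(i) they have never led. They therefore have $n_i\le k-i$ and $e_i=(1+o(1))E_i$. So for every $\alpha$, one of them satisfies
$$\alpha n_i/n+(1-\alpha)e_i/x<1.$$
By Lemma 2(ii), round $k$ is not open.

The probability that some $R\in\mathcal R$ contains no such point is at most
$$|\mathcal R|\exp\bigl(-(1-\eta-o(1))\kappa nx^\beta\bigr)\le n^{-1/2-\eta}.$$
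This event depends only on the $Mn$ instances preceding $k$, for a fixed integer $M$. Within a residue class of $k$ modulo $Mn$ the events are independent, and their expected number is $O(1)$. With overwhelming probability at most $\ln^2r$ occur in each class, which proves the claim.

*Step 2: few members of $B$ move together.* Suppose that one round selects $i_1,\dots,i_V\in B$ at levels $m_1<\dots<m_V$ in $[n,2n]$. Their errors form a decreasing convex sequence over these levels, and exceed their limits by at most $\rho=(A+\gamma)\lambda^n$. Replacing errors by limits changes each slope by at most $\rho$. Hence the numbers
$$z_l=\frac{E_{i_l}+\rho(2n+1-m_l)^2}{3x}$$
satisfy the conditions of Lemma 3. The density of $E_i$ on $[x,2x]$ is at most $Cx^{\beta-1}$. A union bound over levels and instances shows that such a configuration exists with probability at most
$$\binom{n+1}V\frac{(CWx^\beta)^V}{V!}\left(\frac{1+\ln n}{V-1}\right)^{V-1}\le V\left(\frac{Cn^{3/2+\eta}\ln^2n}{V^3}\right)^V=r^{-\omega(1)}.$$

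*Step 3: conclusion.* Suppose that $j$ violates the proposition, and take $n=\lfloor n_j/(1+\eta)\rfloor$. The choice of $\eta$ gives $E_j>(1+\eta)x$. In round $r$ the members of $B$ are settled, so their errors are below $e_j$. By Lemma 2(ii) their levels exceed $n_j$.

None of them has led, so each has been selected at least $\eta n$ times at levels in $[n,2n]$. This makes at least $\eta n^{3/2+\eta}$ selections. Steps 1 and 2 allow only $O(Vn\ln^2r)=O(n^{3/2+\eta/2}\ln^2r)$, a contradiction. □

For the converse we must show that the hull advances at almost full speed during a lull. We must also clear the backlog left from the early rounds, when $s$ was small.

**Proposition 8** *Let $0<\varepsilon<1/4$. Eventually, for all integers $n\in[r^\varepsilon,r^{1/2-\varepsilon}]$, every instance $i\le r-r/\ln r$ with $\kappa q_in\le(\frac12-\varepsilon)\ln n$ has $n_{i,r}>n$.*

**Proof** Define $x$ by $\kappa nF(x)=(\frac12-\varepsilon)\ln n$, and put
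$$y_i=\beta nE_i/x,\qquad H=(1+\beta)n.$$
It suffices to prove that $n_{i,r}+y_i>H$ for all $i\le r-r/\ln r$.

Fix $\eta>0$, sufficiently small in terms of $\varepsilon$ and $\beta$. Divide the rounds into *windows* of length $W=\lceil n^{3/2-3\eta}\rceil$, and group these into *epochs* of $J=\lceil n^{1/2+4\eta}\rceil$ windows. An epoch has $JW\le r^{1-\varepsilon}$ rounds, and we use only the epochs completed by round $r$. After the first epoch $s\ge n^{1+\eta/2}$, so a step taken at a level at most $3H$ increases $\phi$ by at least $v=1-n^{-\eta/3}$.

*Step 1: properties of the sample.* Eventually $|\ln y_i|\le C\ln r$ for all $i\le r$. Call $i$ *relevant* if $y_i\le2H$. This has probability $O((\ln n)/n)$, and conditionally on it $\ln y_i$ has a density bounded by a constant.

Given a window, call a relevant instance *young* if it is created in that window or the preceding one. For young $j$, let $\delta_j$ be the minimum of 1 and of $|\ln(y_i/y_j)|$ over the other young instances $i$. A *lull* is a block of rounds $k+m$, $0\le m\le(1+2\eta)H$, in which
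$$y_{k+m}>m+\eta H\quad\text{for every }m.$$
Eventually, for all $n$ and all windows:

- (a) The window contains at least $n^\eta$ disjoint lulls.
- (b) Any interval of length $6n^{-(1-\eta)/2}$ contains $\ln y_i$ for at most $\ln^2r$ young instances, and for at most $n^{1/2+2\eta}$ relevant instances of two consecutive epochs.
- (c) For every power of two $d\in[1/n,1]$, at most $n^{1-4\eta}d+\ln^2r$ young instances have $\delta_j\le d$.

For (a), note that $\int_0^H(xy/(\beta n))^\beta dy=\kappa nx^\beta$. A given block is therefore a lull with probability at least
$$\exp\bigl(-(1+o(1))(1+3\eta)^{1+\beta}\kappa nx^\beta\bigr)\ge n^{-1/2+5\eta}.$$
A window contains $\Omega(n^{1/2-3\eta})$ disjoint blocks, so a Chernoff bound applies. In (b) the expected counts are $o(1)$ and $O(n^{1/2+3\eta/2}\ln n)$, and it suffices to apply Chernoff bounds to polynomially many intervals of twice the length.

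For (c), condition on the set of young instances, which has size at most $N=Cn^{1/2-3\eta}\ln n$ with overwhelming probability. This settles $d=1$. For $d<1$, mark a young instance if its value $\ln y_i$ is within $d$ of that of an earlier one. The number of marked instances is dominated by a binomial variable of mean $O(N^2d)$. Unmarked values are more than $d$ apart, so each marked value has at most two unmarked values within distance $d$. The count in (c) is thus at most three times the number of marks, and a Chernoff bound applies again.

Call a young instance *regular* if $\delta_j>n^{-1+2\eta}$, and *exceptional* otherwise. By (c), at most $2\ln^2r$ instances are exceptional, and summation over $d$ gives
$$\sum_{j\text{ regular}}8/\delta_j\le n^{1-\eta}.$$
The rest of the proof is deterministic.

*Step 2: two scores.* Define the increasing concave functions
$$\Psi_P(y)=y+n^{1-\eta}\ln y,\qquad\Psi_Q(y)=y+\sum_{j\text{ regular}}\frac8{\delta_j}\min\{y/y_j,1\},$$
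and the scores
$$P_i=\phi(n_i)+\Psi_P(y_i),\qquad Q_i=\phi(n_i)+\Psi_Q(y_i).$$
The score $Q$ is used only within the given window. Neither score decreases with time. With $D=n^{1-\eta/2}$, both are within $D/2$ of $\phi(n_i)+y_i$. An instance with either score below $2H$ is relevant and has level at most $3H$.

Let $S$ be either score, and let $j$ be settled with $S_j<2H$. Let $\ell\ge\Psi_S$ be a supporting line at $y_j$. We claim that some selected instance $i$ satisfies
$$S_i+\bigl(\ell(y_i)-\Psi_S(y_i)\bigr)\le S_j+1/r.\tag{2}$$
By Lemma 2(i), a minimizer $i$ of $\phi(n_i)+\ell(\beta ne_i/x)$ is selected. Since $e_i\ge E_i$, its value is at least the left side of (2). The slope of $\ell$ is at most $3H/y_j$, so the value of $j$ is at most $S_j+3H(e_j/E_j-1)$. Since $E_j=O(x)$, Lemma 5 with $K=\lceil4\beta/\varepsilon\rceil$ makes the last term at most $1/r$.

*Step 3: progress in one window.* Consider a window after the first epoch, and numbers $-D\le Z\le Z^*\le(1+\eta)H$. Suppose that at its start:

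- instances created before the preceding epoch have $P_i\ge Z^*+1/r$;
- instances created before the preceding window have $P_i\ge Z$.

We show that at its end, all instances created before the window have
$$P_i\ge Z':=\min\{Z+n^{1/2-3\eta},Z^*\}.\tag{3}$$

Call a round *obstructed* if it selects an exceptional instance at a level at most $3H$. The window has $O(n\ln^2r)$ such rounds. By (a), some lull, starting at round $k$, has $o(n)$ of them. In round $k+m$ of this lull, with $m\ge\tau$,
$$\text{every unsettled instance has both scores above }m+\eta H/2.\tag{4}$$
We advance a lower bound $b$ on the scores in two stages.

*Fast stage.* Start in round $k+\tau$ with $b=0$. As long as $b<Z-2D$, increase $b$ by $v$ after each unobstructed round. Thus $b\le m$ in round $k+m$. We show that all existing regular instances keep $Q_i\ge b$. New ones satisfy this by (4).

Consider an unobstructed round. Any selected instance $i$ with $Q_i<b+2$ is regular. Indeed, it is relevant and has level at most $3H$. It is young, because instances created before the preceding window have $Q_i\ge Z-D$. It is not exceptional, because the round is unobstructed.

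Now let $j$ be regular with $Q_j<b+1$. It is settled by (4). Take the supporting line $\ell$ of $\Psi_Q$ at $y_j$ whose slope is the average of the two one-sided slopes. For every other regular $i$,
$$\ell(y_i)-\Psi_Q(y_i)\ge\frac4{\delta_j}\,|y_i/y_j-1|\ge2.$$
The instance supplied by (2) is regular and has $Q_i\ge b$, so it must be $j$. Hence $j$ moves and gains at least $v$, which preserves the bound.

In an unobstructed round, no instance at all has $Q_j<b-1$, since (2) would then give a selected regular instance with $Q_i<b$. Applying this to the last round of the stage shows that all instances now have $P_i\ge Z-4D$. The same is trivially true if the stage is empty. The stage lasts at most $(1+\eta)H+o(n)$ rounds. From now on $m\ge Z-2D$, so (4) shows that every instance with $P_i<Z'$ is settled.

*Slow stage.* Suppose that all instances have $P_i\ge b$, where $b<Z'$. Let $b'=\min\{b+1,Z'\}$, and fix $j$. In each round in which $P_j<b'$, inequality (2) gives a selected instance $i$ with
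$$P_i<b'+1/r,\qquad n^{1-\eta}\bigl(y_i/y_j-1-\ln(y_i/y_j)\bigr)<2.$$
The second inequality implies $|\ln(y_i/y_j)|\le3n^{-(1-\eta)/2}$. By the first, $i$ is relevant and belongs to the current or preceding epoch, and it is young if $b\le Z-2$.

Each instance can play this role at most three times, because $3v>2$. By (b), all instances therefore reach $b'$ within $3\ln^2r$ rounds if $b\le Z-2$, and within $3n^{1/2+2\eta}$ rounds otherwise. Raising $b$ from $Z-4D$ to $Z'$ takes
$$O(D\ln^2r+n^{1-\eta})=o(n)$$
rounds. Both stages fit inside the lull, and (3) follows.

*Step 4: induction over epochs.* In epoch $l\ge2$ take $Z^*=(1+\eta)H-l/r$. Apply (3) to its successive windows, starting with $Z=-D$. Since $Jn^{1/2-3\eta}\ge n^{1+\eta}$, all instances created before the epoch have $P_i\ge Z^*$ at its end. This supplies the first hypothesis of Step 3 for epoch $l+1$; for epoch 2 that hypothesis is vacuous.

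Consequently every $i\le r-2JW$ has $n_{i,r}+y_i\ge(1+\eta)H-1-D>H$. □

We can now state the main result.

**Theorem 9** *Suppose that Assumptions 1 and 4 hold.*

*(i) For every $\varepsilon>0$, almost surely,*
$$n_{i,r}=(1+o(1))\,\frac{\ln(1/q_i)}{2\kappa q_i}$$
*uniformly over the instances $i\in[r/\ln r,\ r-r/\ln r]$ with $r^{-1/2+\varepsilon}\le q_i\le r^{-\varepsilon}$.*

*(ii) Almost surely,*
$$\lim_{r\to\infty}\frac{t_r}{r\ln^2r}=\frac1{16(1+1/\beta)^\beta}.$$

*(iii) If $\operatorname{err}(t)$ is the smallest error found in the first $t$ steps, then for every $z>0$,*
$$\lim_{t\to\infty}\mathbb P\left(\Bigl(\frac{16\kappa t}{\ln^2t}\Bigr)^{1/\beta}\operatorname{err}(t)>z\right)=\exp(-z^\beta).$$

**Proof** (i) Fix a small $\delta>0$ and let $n_\pm=\lfloor(1\pm\delta)\ln(1/q_i)/(2\kappa q_i)\rfloor$. Then $\ln n_\pm\sim\ln(1/q_i)$. Proposition 8, with a small enough parameter, gives $n_{i,r}>n_-$. By Lemma 6(i), instance $i$ has never led. To exceed $n_+$, it would have to be selected at that level in a round in $[r/\ln r,r]$, which Proposition 7 excludes.

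(ii) The instances that exceed level $n$ each contribute one step at that level. Proposition 8 and (1) therefore give
$$t_r\ge(1-o(1))\sum_{r^\varepsilon\le n\le r^{1/2-\varepsilon}}\frac{(\frac12-\varepsilon)\,r\ln n}{\kappa n}=\Bigl(\frac1{16\kappa}-O(\varepsilon)\Bigr)r\ln^2r.$$

For the upper bound, Lemma 6 shows that the first $r/\ln r$ rounds, the steps of the current leaders, and the steps at level 0 together cost $O(r\ln r)$. All other steps are taken at levels in $[1,\sqrt r\ln^3r]$. By Lemma 6(ii) and (1), level $n$ contributes at most $Cr(\ln r)/n$ of them. The levels outside $[r^\varepsilon,r^{1/2-\varepsilon}]$ thus contribute $O(\varepsilon r\ln^2r)$. By Proposition 7 and (1), each remaining level contributes at most $(\frac12+\varepsilon+o(1))r(\ln n)/(\kappa n)$. Sum these bounds and let $\varepsilon\to0$.

(iii) Put $R=16\kappa t/\ln^2t$. By (ii), the first $t$ steps occupy $(1+o(1))R$ rounds. By Lemma 5, for fixed $\delta>0$ and almost surely for large $t$,
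$$\min_{i\le(1+\delta)R}E_i\le\operatorname{err}(t)\le(1+o(1))\min_{i\le(1-\delta)R}E_i.$$
Finally, $(1-F(zR^{-1/\beta}))^{(1\pm\delta)R}\to\exp(-(1\pm\delta)z^\beta)$. Let $\delta\to0$. □

**Remark 10** *In the range covered by (i), the $j$th best instance receives the fraction*
$$(1+o(1))\frac{8\ln(r/j)}{j\ln^2r}$$
*of the budget. This fraction does not depend on $\beta$ or on the error curves. Up to logarithms, MetaMax produces the harmonic allocation of Successive Rejects in this range, although no such allocation is built into it.*

### 4.2 Polynomial Convergence

When the instances converge slowly, the curvature of their error curves keeps many of them on the hull. In this subsection Assumption 4 is replaced by
$$e_i(n)=E_i+g(n),\qquad g(n)=An^{-a},\qquad 0<a\beta<1,\qquad 0<(1+3a)A<f^*.\tag{5}$$
Put
$$\theta=\frac{1-a\beta}{1+2\beta},\qquad\xi=\frac2{2-\theta}=\frac{2+4\beta}{1+4\beta+a\beta}.$$
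Lemma 11 shows that the selected instances are spread densely over the levels. Theorem 12 uses this for both the lower and the upper bound on the cost.

First we count the leaders. If $i<j$ and $E_i<E_j$, then $j$ is not selected while it shares the level of $i$, so it never passes $i$ and never leads. Also, each new leader has a smaller limit than its predecessor. The leaders are thus distinct records of the sequence $(E_i)$. The number of records among $r$ terms is almost surely $(1+o(1))\ln r$ (Rényi, 1962), so eventually there are at most $2\ln r$ changes of leader in $r$ rounds.

**Lemma 11** *There is $c>0$ such that for every $\varepsilon>0$ the following holds eventually. Let $n$ be an integer with $r^\varepsilon\le n\le c\min\{r,\sqrt{t_{\lfloor r/2\rfloor}}\}$, and let $w=n^{1-\theta}$. Then every subinterval of $[1,n/2]$ of length $3w\ln^4r$ contains the level of an instance selected in round $r$ with $E_i\le cn^{-a-2\theta}$.*

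**Proof** Put $\omega=cn^{-a-2}$ and $x=\omega w^2=cn^{-a-2\theta}$. Since $\beta(a+2\theta)=1-\theta$, we have $F(x)=\Theta(1/w)$.

Fix $j\in[r-n/2,r)$ with $E_j\le x$. In round $k\in(j,r]$, give each instance $i<k$ the score
$$S_i=E_i+\omega\bigl(n_i-(k-j)\bigr)^2.$$
Suppose that the smallest score, almost surely attained by a single $i$, is at most $x$. Then $|n_i-(k-j)|\le w$, so $n_i\le n$. We claim that $i$ is selected.

Let $G(y)=g(y)-\omega(y-(k-j))^2$ and $L=1+8/a$. We have $s\ge n/c$. For small $c$, throughout $(0,Ln]$,
$$\tfrac12|g'|\le-G'\le\tfrac32|g'|,\qquad G''+G'/s\ge0.$$
Hence $G$ is a decreasing convex function of $\phi$ on this interval. Its tangent at $n_i$ is
$$T(y)=G(n_i)+G'(n_i)\,s\bigl(1-\exp(-(y-n_i)/s)\bigr).$$
The bounds on $G'$ give $T(0)\le(1+3a)A<f^*-x$, and $T(y)\le-g(n_i)<-x$ for $y\ge Ln$. Thus instances $l$ at level 0 or above $Ln$ have $e_l-T(n_l)>x$. All others have $e_l-T(n_l)\ge S_l$, with equality for $l=i$. So $i$ is the unique minimizer of $e_l-T(n_l)$, and it is selected.

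The selected minimizer has the same score in the next round, unless it takes catch-up steps. With the same exception, $S_j=E_j\le x$ in round $j+1$. By induction, round $r$ selects an instance with $E_i\le x$ and $|n_i-(r-j)|\le w$, provided that no catch-up interrupts the argument.

A catch-up in round $k$, by an instance that started that round at level $m$, affects only those $j$ with $|k-j-m|\le w$. The affected indices therefore lie in at most $2\ln r$ intervals of length $2w$. With overwhelming probability, every interval of indices of length $w\ln^2r$ contains some $j$ with $E_j\le x$. Every interval of length $w\ln^4r$ then contains an unaffected such $j$. Choose one for which $r-j$ lies in the middle third of the given interval. □

**Theorem 12** *Under Assumption 1 and condition (5), almost surely,*
$$\lim_{r\to\infty}\frac{\ln t_r}{\ln r}=\xi,\qquad\limsup_{r\to\infty}\frac{\ln\operatorname{err}(t_r)}{\ln t_r}=-\frac a2.$$

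**Proof** Let $\xi_0=\liminf_r\ln t_r/\ln r\in[1,2]$, and let $\varepsilon>0$ be small. Lemma 11 with $n=\lfloor r^{\xi_0/2-\varepsilon}\rfloor$ shows that round $r$ has at least $n^{\theta-o(1)}$ steps. Hence $\xi_0\ge1+\theta\xi_0/2$, that is, $\xi_0\ge\xi$.

For the upper bound, suppose that $i$ is selected in round $r$ at a level $m\in[r^\varepsilon,r^{\xi/2-\varepsilon}]$. Lemma 11 with $n=4m$ gives selected instances on both sides of $m$, within distance $O(m^{1-\theta}\ln^4r)$ and with limits $O(m^{-a-2\theta})$. By Lemma 2(ii), instance $i$ lies below their chord. Since $g''=O(m^{-a-2})$ there,
$$E_i=O(m^{-a-2\theta}\ln^8r),\qquad\text{and so}\qquad q_i\le r^\varepsilon m^{\theta-1}.\tag{6}$$

Now suppose that by round $r$, an instance $i\ge r^{3\varepsilon}$ has exceeded level $m\ge r^\varepsilon$ without ever leading. It was selected at level $m_i=\min\{m,\lfloor i^{\xi/2-\varepsilon}\rfloor\}$ in some round in $[i,r]$. Applying (6) in that round gives $q_i\le r^\varepsilon m_i^{\theta-1}$. Sum these probabilities over $i$, using $1-(1-\theta)\xi/2=\xi/2$, and apply a Chernoff bound. Eventually, the number of instances above level $m$ is at most
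$$r^{O(\varepsilon)}\bigl(rm^{\theta-1}+r^{\xi/2}\bigr).$$
This bound absorbs the leaders and the instances $i<r^{3\varepsilon}$, and it is trivial for $1\le m<r^\varepsilon$.

By Hölder continuity of $F$, eventually $|e_i(m)-e_j(m')|\ge r^{-C}$ for all distinct $i,j\le r$ and $1\le m,m'\le2r$. Lemma 2(iii) then shows that up to round $r$, non-leaders are selected only below level $\sqrt{t_{r-1}}\ln^2r$. Summing over these levels, and adding $O(r\ln r)$ for the leaders and level 0, gives
$$t_r\le r^{O(\varepsilon)}\bigl(r\,t_r^{\theta/2}+r^{\xi/2}t_r^{1/2}\bigr).$$
Therefore $t_r\le r^{\xi+O(\varepsilon)}$, which proves the first statement.

Lemma 11 supplies an instance at a level of order $n=\lfloor r^{\xi/2-\varepsilon}\rfloor$ with error $O(n^{-a})$. Thus $\operatorname{err}(t_r)\le t_r^{-a/2+o(1)}$. Since every $E_i$ is positive, the leader changes infinitely often. If it changes in round $r$, the new leader has beaten the old one using at most $\sqrt{t_{r-1}}\ln^2r+1$ steps. Hence
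$$\operatorname{err}(t_{r-1})\ge g\bigl(\sqrt{t_{r-1}}\ln^2r+1\bigr)=t_{r-1}^{-a/2-o(1)}$$
for infinitely many $r$. □

### 4.3 Discussion of the Results

In neither model is the overhead $t_r/r$ logarithmic. This is compatible with the experiments of György and Kocsis (2011), which used budgets of about $10^5$ steps: the term $(\ln^2r)/(16\kappa)$ stays below $\ln r$ until $r=\exp(16\kappa)>8\cdot10^6$. Our theorems are asymptotic, and we make no numerical claim at that smaller scale.

The exponent $\xi$ takes every value in $(1,2)$, so the general quadratic bound cannot be lowered to a smaller power. Theorem 12 also shows that short rounds do not guarantee fast convergence. When $a\beta$ is close to 1, the cost is nearly linear in $r$, yet the error returns infinitely often to $t^{-a/2+o(1)}$. For $a\beta<1$, Hyperband attains $t^{-a}$ up to logarithmic factors (Li et al., 2018).

A continuous distribution of limits idealizes a landscape with far more local optima than can be visited. Some assumption of this kind is necessary for Theorem 9. If all instances have the identical curve $A\lambda^n$ with $0<A<f^*$, that curve is eventually strictly convex in $\phi$. MetaMax then advances one instance from every occupied level in every round, and its cost is quadratic.

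## 5. Conclusions

We determined how MetaMax divides its budget among losing instances when their limits have a power-law tail. Under exponential convergence, the allocation follows a harmonic law with a logarithmic correction. This gives the exact leading term of the cost and the limiting distribution of the error. Under slow polynomial convergence, the cost has an explicit exponent between 1 and 2. The sharp allocation for polynomial curves with $a\beta\ge1$, and the behaviour when the first steps create a backlog, remain open.

## Appendix A. Proof of Lemma 3

A non-negative, non-increasing convex sequence has a unique representation
$$z_l=z_V+\sum_{k=l}^{V-1}w_k(m_{k+1}-m_l),\qquad z_V,w_1,\dots,w_{V-1}\ge0.$$
This change of variables is triangular, with determinant $\prod_k(m_{k+1}-m_k)$. The condition $z_1\le1$ defines a simplex in the new variables, so the required volume is
$$\frac1{V!}\prod_{k=1}^{V-1}\frac{m_{k+1}-m_k}{m_{k+1}-m_1}.$$
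The factors in the product sum to at most $1+\frac12+\dots+\frac1n\le1+\ln n$. The inequality between the arithmetic and geometric means completes the proof. □
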